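\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Fixed-point Proof of the Discrete Lax and Hopf Formulae for State-dependent Hamilton-Jacobi Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the discrete minimization (Lax) and maximization (Hopf) principles of Chow, Darbon, Osher and Yin, which express the value of a discretized control problem as an optimum over bi-characteristics. Brouwer's theorem supplies a bi-characteristic with the right boundary conditions, and the definition of the Hamiltonian compares it with every admissible path. No minimax theorem, duality theorem or maximum principle is used. The coercivity assumptions and the convexity assumptions on the control are not needed, and a $C^1$ Hamiltonian suffices.

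The original theorems also contain two minimax identities. We prove the first as stated. The second is false under the stated assumption of quasi-concavity. We give a counterexample, and prove the identity for Hamiltonians that are concave in the state.
\end{abstract}

\noindent{\footnotesize{\bf Mathematics Subject Classification (MSC2020)}: 35F21, 49M25, 49N15, 93C55}

\section{Introduction}\label{sec1}

Hamilton-Jacobi partial differential equations (HJ PDE) govern the value functions of optimal control problems. The cost of solving them on a grid grows exponentially with the dimension $d$, so formulae that give the solution at a single point are of practical interest. For a Hamiltonian independent of the state, the formulae of Lax and Hopf \cite{Hopf} do this by an optimization in $\R^d$, and they lead to fast algorithms \cite{DO}.

Chow, Darbon, Osher and Yin \cite{CDOY} extended both formulae to state-dependent Hamiltonians. They stated the continuous-time versions as conjectures and the discrete versions as theorems \cite[Theorems 3.6 and 3.10]{CDOY}. This work concerns the two theorems. Fix $x\in\R^d$, $t>0$ and a step $\delta=t/N$. Let $g$ be the initial data, $g^*$ its Fenchel-Legendre transform, and $H_n$ the Hamiltonian at time $n\delta$. Let $\varphi_N^1$ and $\varphi_N^2$ be the values at $(x,t)$ of the two Euler discretizations defined in subsection \ref{systems}. Assuming that each $H_n$ is $C^1$ and concave in the state, we prove the following.
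\begin{enumerate}
\item \textbf{Minimization principle} (Lax formula). If $g$ is continuous, then
\begin{multline}\label{lax}
\varphi_N^1=\inf_{v\in\R^d}\bigg\{g(x_0)+\sum_{n=0}^{N-1}\ip{p_n}{x_{n+1}-x_n}-\delta\sum_{n=0}^{N-1}H_n(x_n,p_n):\\
\begin{array}{ll}
x_{n+1}-x_n=\delta\,\partial_pH_n(x_n,p_n),&0\le n<N,\\
p_{n-1}-p_n=\delta\,\partial_xH_n(x_n,p_n),&0<n\le N,\\
x_N=x,\quad p_N=v
\end{array}\bigg\}.
\end{multline}
\item \textbf{Maximization principle} (Hopf formula). If $g$ is convex and $C^1$, then
\begin{multline}\label{hopf}
\varphi_N^2=\max_{v\in\R^d}\bigg\{\ip{p_N}{x}-g^*(p_1)-\delta\sum_{n=1}^{N}H_n(x_n,p_n)+\sum_{n=1}^{N-1}\ip{p_n-p_{n+1}}{x_n}:\\
\begin{array}{ll}
x_n-x_{n-1}=\delta\,\partial_pH_n(x_n,p_n),&0<n\le N,\\
p_n-p_{n+1}=\delta\,\partial_xH_n(x_n,p_n),&0<n<N,\\
x_N=x,\quad p_N=v
\end{array}\bigg\}.
\end{multline}
\end{enumerate}
The recursions are implicit, and each optimum runs over all $v$ and all solutions belonging to that $v$. There is no restriction on the size of $t$ or $\delta$.

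The earlier arguments, reviewed in subsection \ref{earlier}, begin with the optimization problem and extract a costate from it. We go in the opposite direction. We solve the bi-characteristic equations first, which takes a single estimate, and optimality then follows because a critical point of a convex function is a minimum. One lemma serves both discretizations. Non-convex data in \eqref{lax} are handled by placing a paraboloid above $g$.

Section \ref{sec2} recalls the control problem and the earlier work. The proofs of \eqref{lax} and \eqref{hopf} occupy subsections \ref{verification}--\ref{sechopf}. Subsection \ref{minimax} treats the two minimax identities, which are intermediate steps in \cite{CDOY} and play no part in our proofs of the formulae. One of them, the first assertion of \cite[Theorem 3.10]{CDOY}, is false as printed, and we prove a corrected version. The other three assertions of the two theorems are proved under the original hypotheses or weaker ones.

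\section{Review of Hamilton-Jacobi Equations and Optimal Control}\label{sec2}

\subsection{The control problem and its Hamiltonian}

Consider the dynamics $\dot y=f(s,y,u)$ on $[T-t,T]$, with $y(T-t)=x$, controls $u(s)\in U$, and cost $g(y(T))+\int_{T-t}^Th(s,y,u)\,ds$. The associated HJ PDE is $\partial_t\varphi+H(x,\nabla_x\varphi,t)=0$ with $\varphi(\cdot,0)=g$, where
\[
H(y,p,s)=\max_{u\in U}\{-\ip{p}{f(T-s,y,u)}-h(T-s,y,u)\}.
\]
Throughout the paper, $U$ is non-empty and compact, $f$ is continuous in $u$ with $|f|\le C$ for some $C>0$, and $h$ is proper and lower semi-continuous in $u$. These conditions are in force in both theorems of \cite{CDOY}; the bound on $f$ is imposed in its subsection 3.1.

\subsection{Earlier approaches to the representation formulae}\label{earlier}

The argument of \cite{CDOY} introduces Lagrange multipliers and exchanges infima and suprema by three applications of Sion's theorem \cite{Sion}. It then obtains the recursions, separately for each formula, by differentiating through the nested optimizers.

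For fully convex problems there is a general duality theory, due to Rockafellar and Wets \cite{RW} in discrete time. Deride, Hermosilla and Solla \cite[Theorem 3.2]{DHS} use it to obtain a discrete form of the method of characteristics of Rockafellar and Wolenski \cite{RWo}. This covers non-smooth data, and proceeds through a Lagrangian, a dual problem and qualification conditions for both problems. Sandberg \cite[Theorem 2.5]{Sandberg} solves the boundary value problem for the recursion in \eqref{hopf} without concavity in the state, for a $C^2$ Hamiltonian with Lipschitz bounds and Lipschitz $C^1$ data. He first finds a minimizer, and then propagates semiconcavity and supergradients by dynamic programming. In our setting, Lemma \ref{fixed} takes the place of these constructions.

In continuous time, Yegorov and Dower \cite{YD} justify the Lax formula by the theory of minimax solutions and by Pontryagin's principle. Lauri\`ere and Yang \cite[Theorem 4.2]{LY} approach the Hopf formula through Pontryagin's principle and the existence of an optimal control; see Example 1 below regarding their hypotheses.

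The individual devices in our proof are classical. The comparison of a bi-characteristic with an arbitrary path is the sufficiency argument of Mangasarian and Arrow \cite{Mang,AK}. The observation that every bi-characteristic is an admissible path appears in the proof of \cite[Theorem 2.13]{YD}. Applying a fixed point theorem to the integrated equations is a standard way to solve two-point boundary value problems. Our contribution is to show that these devices suffice, once they are combined with the estimate \eqref{growth} and the paraboloid reduction.

We quote two results. \emph{Brouwer's theorem} \cite{Brouwer} says that a continuous map of a non-empty compact convex subset of $\R^m$ into itself has a fixed point. The \emph{Fenchel-Moreau theorem} \cite[Theorem 12.2]{Rock} says that $\psi^{**}=\psi$ for every proper lower semi-continuous convex function $\psi$ on $\R^m$. The second is used only in subsection \ref{minimax}.

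\section{Representation formulae for the discrete value functions}\label{sec3}

\subsection{The two discretized systems}\label{systems}

Write $f_n=f(T-n\delta,\cdot,\cdot)$ and $h_n=h(T-n\delta,\cdot,\cdot)$, so that
\begin{equation}\label{ham}
H_n(y,p)=\max_{u\in U}\{-\ip{p}{f_n(y,u)}-h_n(y,u)\}.
\end{equation}
In particular $H_n$ is finite, and is convex and $C$-Lipschitz in $p$. A \emph{path} is a sequence $X=(x_0,\dots,x_N)$ with $x_N=x$. The schemes $j=1,2$ differ in the end of each step at which the data are evaluated:
\[
\begin{array}{lll}
j=1:\quad& I=\{0,\dots,N-1\},\quad&\Delta_nX=x_{n+1}-x_n,\\
j=2:& I=\{1,\dots,N\},&\Delta_nX=x_n-x_{n-1}.
\end{array}
\]
A pair $(X,\mathbf u)$ with $\mathbf u\in U^I$ is \emph{admissible} if $\Delta_nX=-\delta f_n(x_n,u_n)$ for all $n\in I$. Its cost and the value of the scheme are
\[
J(X,\mathbf u)=g(x_0)+\delta\sum_{n\in I}h_n(x_n,u_n),\qquad
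\varphi_N^j=\inf\{J(X,\mathbf u):(X,\mathbf u)\text{ admissible}\}.
\]
For $P=(p_0,\dots,p_N)$, define the action
\[
F(X,P)=g(x_0)+\sum_{n\in I}\big[\ip{p_n}{\Delta_nX}-\delta H_n(x_n,p_n)\big].
\]
We call $(X,P)$ a \emph{bi-characteristic} if it satisfies the recursions in \eqref{lax} when $j=1$, or those in \eqref{hopf} when $j=2$ (where $p_0$ plays no role). This notion does not involve $g$. The objective in \eqref{lax} is $F$. We denote the objective in \eqref{hopf} by $G(X,P)$. For $j=2$, summation by parts gives
\[
F(X,P)=g(x_0)-\ip{p_1}{x_0}+\ip{p_N}{x}-\delta\sum_{n=1}^NH_n(x_n,p_n)+\sum_{n=1}^{N-1}\ip{p_n-p_{n+1}}{x_n},
\]
and therefore
\begin{equation}\label{GF}
G(X,P)=\inf_{x_0}F(X,P).
\end{equation}

\subsection{Verification and existence of bi-characteristics}\label{verification}

For comparison, the assumptions of \cite{CDOY} are as follows.
\begin{enumerate}\setlength{\itemsep}{0pt}
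\item[(A1)] The control set $U$ is convex and compact.
\item[(A2)] Each function $u\mapsto h+\ip{p}{f}$ is proper, lower semi-continuous and quasi-convex.
\item[(A3)] $H$ is upper semi-continuous and quasi-concave in the state.
\item[(A4)] $H$ is equi-coercive in the state.
\item[(A5)] $g$ is proper, lower semi-continuous, convex and coercive.
\item[(A6)] $H$ is concave in the state and equi-coercive in $p$.
\item[(A7)] The functions $h+\ip{p}{f}$, $H$, $g$ and $g^*$ are $C^2$.
\end{enumerate}
Formula \eqref{lax} is stated there under (A1), (A2), (A4), (A6) and (A7). Formula \eqref{hopf}, with a supremum, is stated under these and (A5). On the Hamiltonian we need only the following consequence of (A6) and (A7).
\begin{enumerate}
\item[(H)] Each $H_n$ is $C^1$ on $\R^d\times\R^d$ and concave in its first variable.
\end{enumerate}
The next two lemmas hold for both schemes.

\begin{Lemma}\label{compare}
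Assume {\rm(H)}.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[\rm(a)] $F(Y,P)\le J(Y,\mathbf u)$ for every admissible $(Y,\mathbf u)$ and every $P$. Hence $\inf_YF(Y,P)\le\varphi_N^j$.
\item[\rm(b)] $\varphi_N^j\le F(X,P)$ for every bi-characteristic $(X,P)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) By admissibility and \eqref{ham}, $\ip{p_n}{\Delta_nY}-\delta H_n(y_n,p_n)\le\delta h_n(y_n,u_n)$. Sum over $n\in I$.

(b) Let $u_n$ attain the maximum in \eqref{ham} at $(x_n,p_n)$. The affine function $p\mapsto-\ip{p}{f_n(x_n,u_n)}-h_n(x_n,u_n)$ touches $H_n(x_n,\cdot)$ from below at $p_n$, so $-f_n(x_n,u_n)=\partial_pH_n(x_n,p_n)=\Delta_nX/\delta$. Thus $(X,\mathbf u)$ is admissible, and equality holds for it in (a).
\end{proof}

Let $B$ be the closed ball with center $x$ and radius $Ct$.

\begin{Lemma}\label{fixed}
Assume {\rm(H)}, and let $g$ be convex and $C^1$. Then there is a bi-characteristic $(X,P)$ with $x_0\in B$ and $F(X,P)=\min_YF(Y,P)$.
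\end{Lemma}

\begin{proof}
Given $(X,P)$, put $a_k=\delta\,\partial_pH_k(x_k,p_k)$ and $b_k=\delta\,\partial_xH_k(x_k,p_k)$. Define a continuous map $(X,P)\mapsto(X',P')$ by setting, for $0\le n\le N$,
\begin{align*}
j=1:&\qquad x_n'=x-\sum_{n\le k<N}a_k,\qquad p_n'=\nabla g(x_0)-\sum_{0\le k\le n}b_k,\\
j=2:&\qquad x_n'=x-\sum_{n<k\le N}a_k,\qquad p_n'=\nabla g(x_0)-\sum_{0<k<n}b_k.
\end{align*}
Taking differences shows that a fixed point is a bi-characteristic. At a fixed point we also have $\partial_{x_n}F=0$ for $0\le n<N$. Indeed, for $n>0$ this is the recursion for $P$, and for $n=0$ it reads $\nabla g(x_0)=p_0+b_0$ if $j=1$, and $\nabla g(x_0)=p_1$ if $j=2$. Since $F(\cdot,P)$ is convex, $X$ then minimizes it.

It remains to find a fixed point. Since $|a_k|\le C\delta$, every $x_n'$ lies in $B$. For $y\in B$, a unit vector $e$ and $R=8Ct$, concavity in the state and the Lipschitz bound in $p$ give
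\begin{equation}\label{growth}
R\,\ip{\partial_xH_k(y,p)}{e}\le H_k(y,p)-H_k(y-Re,p)\le 2C|p|+H_k(y,0)-H_k(y-Re,0).
\end{equation}
The last difference is bounded, so $|\partial_xH_k(y,p)|\le|p|/(4t)+M$ on $B\times\R^d$ for a constant $M$. As $(N+1)\delta\le2t$, whenever all $x_k$ lie in $B$ we get
\[
|p_n'|\le\tfrac12\max_k|p_k|+M',\qquad M'=\max_B|\nabla g|+2tM.
\]
Hence the map sends the compact convex set $\{(X,P):x_n\in B,\ |p_n|\le2M'\text{ for all }n\}$ into itself, and Brouwer's theorem applies.
\end{proof}

\subsection{The Lax minimization principle}\label{seclax}

\begin{Theorem}\label{thmlax}
If {\rm(H)} holds and $g:\R^d\to\R$ is continuous, then \eqref{lax} holds.
\end{Theorem}

\begin{proof}
By Lemma \ref{compare}(b), the right side of \eqref{lax} is at least $\varphi_N^1$. Conversely, let $(Y,\mathbf u)$ be admissible and let $\varepsilon>0$. Since $g$ is continuous at $y_0$ and bounded on $B$, the paraboloid
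\[
\hat g(z)=g(y_0)+\varepsilon+K|z-y_0|^2
\]
lies above $g$ on $B$ for large $K>0$. Let $\hat F$ be the action with $\hat g$ in place of $g$, and let $(X,P)$ be the bi-characteristic that Lemma \ref{fixed} gives for $\hat g$. Using Lemma \ref{compare}(a) in the last step,
\[
F(X,P)\le\hat F(X,P)\le\hat F(Y,P)=F(Y,P)+\varepsilon\le J(Y,\mathbf u)+\varepsilon.
\]
As $(Y,\mathbf u)$ and $\varepsilon$ are arbitrary, the right side of \eqref{lax} is at most $\varphi_N^1$.
\end{proof}

\subsection{The Hopf maximization principle}\label{sechopf}

\begin{Theorem}\label{thmhopf}
If {\rm(H)} holds and $g$ is convex and $C^1$, then \eqref{hopf} holds, and the maximum is attained.
\end{Theorem}

\begin{proof}
The function $G(\cdot,P)$ is convex in $(x_1,\dots,x_{N-1})$, and the recursion for $P$ in \eqref{hopf} says that its gradient vanishes at $X$. So by \eqref{GF} and Lemma \ref{compare}, every bi-characteristic satisfies
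\begin{equation}\label{chain}
G(X,P)=\inf_YF(Y,P)\le\varphi_N^2\le F(X,P).
\end{equation}
For the bi-characteristic of Lemma \ref{fixed}, the two ends are equal.
\end{proof}

This completes the proof of both formulae.

\medskip\noindent\textbf{Remark 1}: The two ends of \eqref{chain} differ by $g(x_0)+g^*(p_1)-\ip{p_1}{x_0}$. This number therefore bounds the error of the value computed along any bi-characteristic. It vanishes exactly when $p_1=\nabla g(x_0)$, which is the discrete form of the certificate of correctness proposed in \cite{CDOY}.

\medskip\noindent\textbf{Remark 2}: Theorems \ref{thmlax} and \ref{thmhopf} apply whatever meaning is given to equi-coercivity in (A4) and (A6). This matters, because the two conditions are incompatible if they mean that $|H|\to\infty$ uniformly in the other variables. The continuous function $H_n$ would then have constant sign outside a ball of $\R^{2d}$. It would tend either to $+\infty$, against concavity in the state, or to $-\infty$, against convexity in $p$. By contrast, (H) holds for example for $H=\sqrt{1+|p|^2}-\ell(y)$ with $\ell$ convex and $C^1$. Here $U$ is the closed unit ball, $f=-u$ and $h=\ell(y)-\sqrt{1-|u|^2}$.

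\medskip\noindent\textbf{Example 1} Concavity cannot be deleted from Theorem \ref{thmhopf}. Take $d=1$, $U=[-1,1]$, $f=u$, $h=u^2/2+\cos y$, $g=0$, $x=0$ and $t=\pi$. Then $H$ is $C^1$ and equals $p^2/2-\cos y$ for $|p|\le1$. The zero sequences form a bi-characteristic with $G=\pi$. However, the control $u_n=1$ costs
\[
\frac\pi2+\delta\sum_{k=0}^{N-1}\cos(k\delta)=\frac\pi2+\delta,
\]
which is less than $\pi$ for $N\ge3$. The same happens in continuous time, where the two numbers are $\pi$ and $\pi/2$. These data satisfy the hypotheses listed in \cite[Theorem 4.2]{LY}, with the noise terms set to zero, so that statement needs a further assumption. The example does not bear on the conjectures of \cite{CDOY}, which are made for small times.

\subsection{The two minimax identities}\label{minimax}

The first assertions of \cite[Theorems 3.6 and 3.10]{CDOY} are
\begin{align}
\varphi_N^1&=\inf_X\sup_PF(X,P)&&\text{under (A1) and (A2)},\label{infsup}\\
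\varphi_N^2&=\sup_P\inf_XG(X,P)&&\text{under (A1)--(A5)}.\label{supinf}
\end{align}
Under the hypotheses of Theorem \ref{thmhopf}, identity \eqref{supinf} already follows from that theorem's proof and Lemma \ref{compare}(a). We now drop (H), and allow $g$ to take the value $+\infty$. With $\min\emptyset=+\infty$, set
\[
L_n(y,q)=\min\{h_n(y,u):u\in U,\ -f_n(y,u)=q\}.
\]
By \eqref{ham}, $H_n(y,\cdot)$ is the Fenchel-Legendre transform of $L_n(y,\cdot)$.

\begin{Lemma}\label{conj}
Under {\rm(A1)} and {\rm(A2)}, $L_n(y,q)=\sup_p\{\ip{p}{q}-H_n(y,p)\}$.
\end{Lemma}

\begin{proof}
Suppress $n$ and $y$, and write $q(u)=-f(u)$. Since $U$ is compact, $L$ is proper and lower semi-continuous. By the Fenchel-Moreau theorem, it suffices to show that $L$ is convex.

Let $L$ be finite at $q_0\ne q_1$, with minimizers $u_0,u_1$. Choose $p$ and $c$ with $L(q_i)=c+\ip{p}{q_i}$ for $i=0,1$. For $w\perp q_1-q_0$, the quasi-convex function $h(u)-\ip{p+w}{q(u)}$ takes the value $c-\ip{w}{q_0}$ at both $u_0$ and $u_1$. Hence
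\[
h(u)\le c+\ip{p}{q(u)}+\ip{w}{q(u)-q_0}\qquad\text{for all }u\in[u_0,u_1].
\]
As $w$ ranges over a linear space, the last term must vanish for all $w$, so $q(u)$ stays on the line through $q_0$ and $q_1$. By the intermediate value theorem, $q(u)$ covers the segment $[q_0,q_1]$. Thus $L\le c+\ip{p}{\cdot}$ on this segment, which is convexity.
\end{proof}

\begin{Theorem}\label{thmminimax}
Assume {\rm(A1)} and {\rm(A2)}. Then the identity in \eqref{infsup} holds. If also each $H_n$ is concave in the state, and $g$ is proper, lower semi-continuous and convex, then the identity in \eqref{supinf} holds.
\end{Theorem}

\begin{proof}
For either scheme and any $W=(w_n)_{n\in I}$, Lemma \ref{conj} applied to each term gives
\begin{equation}\label{pert}
E(X,W):=\sup_P\Big\{F(X,P)+\sum_{n\in I}\ip{p_n}{w_n}\Big\}
=g(x_0)+\delta\sum_{n\in I}L_n\Big(x_n,\frac{\Delta_nX+w_n}{\delta}\Big).
\end{equation}
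At $W=0$ the right side is the least cost of an admissible pair with path $X$. So $\inf_XE(X,0)=\varphi_N^j$, which for $j=1$ is \eqref{infsup}.

For the second assertion take $j=2$, and use the perturbation function $\psi(W)=\inf_XE(X,W)$, as in \cite{RW}. The first expression in \eqref{pert} shows that $E$ is jointly convex and lower semi-continuous, since the finite concave functions $H_n(\cdot,p)$ are continuous. The second shows that $E$ is proper, and is finite only if $|\Delta_nX|\le C\delta+|w_n|$ for all $n$. Thus for bounded $W$ the infimum may be taken over a fixed compact set of paths, and $\psi$ is proper, lower semi-continuous and convex. Maximizing first over $W$ in the definition of $\psi^*$, and using $L_n^*=H_n$, gives $\psi^*(P)=-\inf_XF(X,P)$. By the Fenchel-Moreau theorem and \eqref{GF},
\[
\varphi_N^2=\psi(0)=\psi^{**}(0)=\sup_P\inf_XF(X,P)=\sup_P\inf_XG(X,P).\qedhere
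\]
\end{proof}

\noindent\textbf{Example 2} Identity \eqref{supinf} can fail under (A1)--(A5). Take $d=1$, $U=[-1,1]$, $f=0$,
\[
h(y)=1+\log(1+y^2),\qquad g(y)=y^2/2,\qquad N=2,\quad\delta=1,\quad x=1.
\]
Then $H=-h(y)$ is smooth and quasi-concave, $|H|\ge1$, and $|H|\to\infty$ as $|y|\to\infty$, uniformly in $(p,s)$. So (A1)--(A5) hold. The only admissible path is constant, and $\varphi_N^2=g(1)+2h(1)$. On the other hand,
\[
G(X,P)=p_2-p_1^2/2+h(1)+h(x_1)+(p_1-p_2)x_1.
\]
Since $h$ grows sublinearly, the infimum over $x_1$ is $-\infty$ unless $p_1=p_2$, and in that case it is attained at $x_1=0$. Therefore
\[
\sup_P\inf_XG(X,P)=g(1)+h(1)+h(0)=\varphi_N^2-\log2.
\]
The step that fails in \cite[Lemma 3.4]{CDOY} is the quasi-convexity of the action in $X$: adding a linear function to a quasi-convex one need not preserve quasi-convexity.

\end{document}
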